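# One Spare Latent Dimension Lets an Independent Prior Disentangle Causally Related Factors in the Encoder Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal priors for generative models are motivated by the claim that an independent prior cannot disentangle causally related factors, even with labels. We determine how far this claim holds for the DEAR objective of Shen et al. (2022), in which the representation is the mean of the encoder. We work at the population level, with data that have a smooth positive density on $\mathbb R^M$ and dependent factors that are integrable and locally bounded. For smooth invertible encoders with $M$ latent dimensions and a smooth positive prior density, the claim holds at every weight of the squared supervised loss. With $M+1$ latent dimensions it is false. We construct a diffeomorphism, acting on the data and one scalar noise, that matches a suitable independent prior exactly, reconstructs the data exactly, and has mean equal to the factors almost surely. No continuous encoder does this in fewer dimensions. The construction is a smooth form of Strassen's theorem. It applies to every prior with a smooth positive density that strictly dominates the factors in convex order, and non-strict domination is necessary. Consequently, when such encoders are allowed, every weighted acyclic graph occurs in a global minimizer of the DEAR objective. We also bound from below two costs that an independent prior does have, encoder noise and cross-talk in latent traversals. Both bounds are sharp in the Gaussian case.

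**Keywords:** disentanglement, causal prior, identifiability, convex order, normalizing flow

## 1. Introduction

A bidirectional generative model describes data $x$ by a latent variable $z\in\mathbb R^k$ with prior $\nu$, an encoder $E$ and a generator $G$. It disentangles factors $\xi(x)\in\mathbb R^m$ when each of the first $m$ coordinates of the representation records one factor alone. The encoder is usually stochastic, and the representation passed to downstream tasks is its mean.

Most methods use a prior with independent coordinates. Shen et al. (2022) argued that this choice is incompatible with causally related factors. Their Proposition 4 states that a disentangled encoder must then incur a positive generative loss, so that an entangled model is preferred when the weight $\lambda$ of the supervised loss is below a threshold. Their method, DEAR, uses a structural causal model (SCM) as the prior instead. Their Proposition 5 states that its minimizers are disentangled and, in its full form, that they recover the causal graph. Neither statement is restricted to deterministic encoders, and the method is meant to be run with a generous latent dimension.

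We ask how far these statements can be pushed. The answer turns on how $k$ compares with the intrinsic dimension $M$ of the data. For invertible models with $k=M$, the restriction on $\lambda$ can be removed. At $k=M+1$, both the impossibility statement and the recovery of the graph fail for every $\lambda$.

If the encoder may discard information, it is easy to hide dependence behind correlated noise. One might expect exact reconstruction and smoothness to rule this out, or to make it expensive in latent dimensions. For affine encoders it can indeed cost $m-1$ extra dimensions. We show that a nonlinear encoder needs only one, whatever the number of factors and the form of their dependence.

Our contributions, all under Assumption 1 below, are the following.

- For dependent factors, no continuous encoder with exact reconstruction and $k\le M$ is both disentangled and matched to an independent prior. For smooth invertible encoders with $k=M$, a smooth positive independent prior and the squared loss, disentanglement is suboptimal for every $\lambda$ (Theorem 4).
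- For $k\ge M+1$, every prior with a smooth positive density that strictly dominates the factors in convex order admits a smooth invertible model of zero loss (Theorem 5). Some independent prior always qualifies, and for isotropic Gaussian priors we identify the critical variance (Corollary 6).
- For $k\ge M+1$ and unrestricted encoders, every weighted directed acyclic graph (DAG) occurs in a global minimizer of the DEAR objective (Corollary 7).
- For zero-loss models with an independent prior of finite variance, we give lower bounds on encoder noise and on cross-talk in traversals, sharp in the Gaussian case (Proposition 8).

**Notation.** Smooth means $C^\infty$. The projection of $\mathbb R^k$ onto its first $m$ coordinates is $P$, and $\gamma$ is the standard Gaussian law on $\mathbb R$. We write $T_\#\rho$ for the image of a measure $\rho$ under a map $T$, and $\rho|_B$ for its restriction to a set $B$.

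**Definition 1 (Convex order).** For integrable random vectors $U,V$ in $\mathbb R^m$, write $U\le_{\rm cx}V$ if $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ for all convex $\varphi$. We say that $V$ *strictly dominates* $U$ if, for some $\delta\in(0,1)$,
$$U\le_{\rm cx}\mathbb EV+(1-\delta)(V-\mathbb EV).$$

**Roadmap.** Section 2 reviews earlier work. Section 3 fixes the setting and treats $k\le M$. Section 4 states the main theorem and its consequences, Section 5 gives closed-form examples, and Section 6 concludes. Proofs are in Appendix A.

## 2. Related work

**Independent priors and dependent factors.** Träuble et al. (2021) proved that a model with a factorized prior cannot be both likelihood-optimal and disentangled, assuming that latents and factors are related by a diffeomorphism. Funke et al. (2022) showed that enforcing independence discards information about correlated attributes. Łazęcka and Szczurek (2026) quantified a similar trade-off for linear transformations of the latent space. These results impose independence and alignment on the same variable, and we do not contradict them. In the objective of Shen et al. (2022), the prior constrains the sampled code while the labels constrain its mean.

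**Mean representations and extra dimensions.** Locatello et al. (2019) observed that mean representations can be correlated when sampled ones are nearly independent. Cheng et al. (2020) bounded the total correlation of the sample independently of that of a Gaussian mean. Superfluous latent dimensions were analyzed by Dai and Wipf (2019), and Huang et al. (2020) used noise dimensions to make flows more expressive. Our models are augmented flows in this sense, with an exactly prescribed mean.

**Martingale transport.** Strassen (1965) showed that $U\le_{\rm cx}V$ exactly when the two can be coupled with $\mathbb E[V\mid U]=U$. Nutz et al. (2022) proved that on the line $U$ can also be made a function of $V$, provided $V$ is atomless. Ercan (2026, Section 11) obtained such backward Monge couplings in higher dimensions, including under a strict contraction as in Definition 1. These are the closest results to Theorem 5. They concern measurable maps, for which the number of spare dimensions plays no role. To our knowledge, the existence of a diffeomorphism with these properties, and the least dimension in which it exists, have not been established before.

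**Volume-preserving diffeomorphisms.** We use the approximation of measure-preserving maps by smooth ones through permutations of cubes (Anosov and Katok, 1970; Brenier and Gangbo, 2003). We also use exhaustion by compact sets, as in Greene and Shiohama (1979) and Alpern and Prasad (2000). Approximation alone destroys a conditional-mean constraint. The main work in our proof is to keep that constraint exact.

## 3. Problem setting

### 3.1 Generative model

**Assumption 1.** The data lie on a manifold diffeomorphic to $\mathbb R^M$, which we identify with $\mathbb R^M$, and their law $\mu$ has a smooth positive density. The factor map $\xi:\mathbb R^M\to\mathbb R^m$, with $1\le m\le M$, is Borel, $\mu$-integrable and bounded on compact sets.

The factors may be discrete, and their dependence is unrestricted.

A model consists of a prior $\nu$ on $\mathbb R^k$ with $k\ge m$, an encoder $z=E(x,t)$, and a possibly stochastic generator $G$. Here $t$ is a standard Gaussian vector independent of $x$, and $PE(x,t)$ is assumed integrable. The generative loss is
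$$L_{\rm gen}=D_{\rm KL}\big(\mathrm{law}(x,E(x,t))\,\big\|\,\mathrm{law}(G(z),z)\big),\qquad x\sim\mu,\quad z\sim\nu .$$
The divergence is that of general probability measures, so it vanishes exactly when the two laws agree. The prior is *independent* if it is a product of laws on $\mathbb R$.

**Definition 2 (Lossless model, flow).** A model is *lossless* if $G$ is deterministic and $G(E(x,t))=x$ for all $x,t$. It is a *flow* if $E:\mathbb R^M\times\mathbb R^{k-M}\to\mathbb R^k$ is a smooth diffeomorphism and $G$ is the $x$-component of $E^{-1}$.

Every flow is lossless. A flow with $k=M$ has no noise input.

### 3.2 Supervised regularizer

Let $\bar E(x)=\mathbb E_t\,PE(x,t)$. For labels with conditional mean $\xi(x)$, the squared supervised loss equals $\mathbb E\|\bar E(x)-\xi(x)\|^2$ up to a constant. The objective of Shen et al. (2022) is therefore
$$L=L_{\rm gen}+\lambda\,\mathbb E\|\bar E(x)-\xi(x)\|^2,\qquad\lambda>0. \tag{1}$$
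We use their notion of disentanglement, read almost surely since (1) does not see null sets.

**Definition 3 (Disentangled encoder, exact model).** An encoder is *disentangled* if there are Borel injections $g_i$ with $\bar E_i(x)=g_i(\xi_i(x))$ almost surely for $i\le m$. A model is *exact* if $L_{\rm gen}=0$ and $\bar E(x)=\xi(x)$ almost surely.

An exact model is disentangled and minimizes (1) for all $\lambda$ at once. Our existence results also cover the cross-entropy regularizer. One replaces $\xi$ by its coordinatewise logit, provided the logit satisfies Assumption 1.

### 3.3 Impossibility without a spare dimension

**Theorem 4.** *Suppose that Assumption 1 holds, the coordinates of $\xi$ are not mutually independent, and the prior is independent.*

*(a) No lossless model with a continuous encoder and $k\le M$ is disentangled and has $L_{\rm gen}=0$.*

*(b) Let $k=M$, let the prior have a smooth positive density, and let $\lambda>0$ be arbitrary. If $E$ is the encoder of a disentangled flow of finite loss, there is an entangled flow $(E',G')$ with the same prior and $L(E',G')<\inf_G L(E,G)$.*

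Part (b) removes the threshold on $\lambda$ from Proposition 4 of Shen et al. (2022) for invertible models. The next section shows that the restriction on $k$ cannot be relaxed.

## 4. Disentanglement with one spare dimension

### 4.1 A smooth form of Strassen's theorem

**Theorem 5.** *Suppose that Assumption 1 holds and $k\ge M+1$. Let $\nu$ have a smooth positive density on $\mathbb R^k$, and suppose that $Pz$, for $z\sim\nu$, is integrable and strictly dominates $\xi$. Then there is an exact flow with prior $\nu$. That is, there is a smooth diffeomorphism $E:\mathbb R^M\times\mathbb R^{k-M}\to\mathbb R^k$ with*
$$E(x,t)\sim\nu\qquad\text{and}\qquad\mathbb E_t\,PE(x,t)=\xi(x)\quad\text{for $\mu$-almost every }x.$$
*Conversely, every exact model, of any latent dimension, satisfies $\xi\le_{\rm cx}Pz$.*

The proof starts from a coupling of $(x,t)$ and $z$ with the right conditional mean. It makes this coupling follow a diffeomorphism on larger and larger compact sets, alternately in the source and in the target. Each enlargement introduces an error in the mean that is bounded and small in $L^1$. We cancel the error exactly by moving a little mass a long way in the region that has not yet been fixed. Strict domination supplies that mass.

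**Remark.** Strictness cannot be dropped. Let $x\sim\mathcal N(0,1)$, let $\xi=-x$ on $[-1,1]$ and $\xi=x$ elsewhere, and let $\nu=\mathcal N(0,I_2)$. Then $\xi$ and $z_1$ have the same law, so exactness forces $\mathbb E(z_1-\xi)^2=0$. This is impossible for a continuous encoder, because $\xi$ has jumps.

### 4.2 Independent priors

Put $b=\mathbb E\xi$ and
$$\sigma_c=\inf\{\sigma>0:\ \xi\le_{\rm cx}\mathcal N(b,\sigma^2I_m)\}\in[0,\infty].$$

**Corollary 6.** *Suppose that Assumption 1 holds.*

*(a) There is an exact flow with an independent prior and $k=M+1$. If the factors are dependent, $M+1$ is the least latent dimension of an exact lossless model with a continuous encoder and an independent prior.*

*(b) The prior $\mathcal N(b,\sigma^2I_m)\otimes\mathcal N(0,I_{k-m})$ admits an exact flow for every $k\ge M+1$ if $\sigma>\sigma_c$. It admits no exact model for any $k$ if $\sigma<\sigma_c$.*

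For Gaussian factors, $\sigma_c^2$ is the largest eigenvalue of their covariance. For sub-Gaussian factors, $\sigma_c$ is at most a universal multiple of the sub-Gaussian constant of $\xi-b$ (van Handel, 2025).

Proposition 4 of Shen et al. (2022) is thus false for stochastic encoders, even among smooth lossless ones. Its proof deduces that the sampled code is dependent from the fact that the representation is. That step requires a restriction on the encoder noise.

### 4.3 Unidentifiability of the causal graph

The DEAR prior sets
$$Pz=f\big((I-A^\top)^{-1}h(\epsilon)\big),\qquad\epsilon\sim\mathcal N(0,I_m), \tag{2}$$
where $f$ and $h$ act coordinatewise and $A$ is the weighted adjacency matrix of a DAG. The other $k-m$ coordinates are independent standard Gaussians. The method minimizes (1) over $f,h,A$ together with $E$ and $G$.

**Corollary 7.** *Suppose that Assumption 1 holds and $k\ge M+1$. For the weighted adjacency matrix $A$ of any DAG on $m$ nodes, there are coordinatewise increasing diffeomorphisms $f,h$ such that the prior (2) admits an exact flow. If $\sigma_c<\infty$, one can take $h$ to be the identity and $f$ affine.*

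A global minimizer can therefore omit true edges, include false ones, or reverse the sign of any effect. Supplying the true graph still leaves all its weights free.

The structure-identifiability assumption of Shen et al. (2022) does not prevent this, since it concerns only priors whose first $m$ coordinates have the law of $\xi$. For example, it holds for linear Gaussian factors and priors with a given causal ordering, and the corollary applies to them. The part of their Proposition 5 asserting that the encoder mean is disentangled is unaffected.

### 4.4 What an independent prior does cost

For a covariance matrix $\Sigma$, define
$$\tau(\Sigma)=\min\{\operatorname{tr}(D-\Sigma):\ D\text{ diagonal},\ D\succeq\Sigma\}.$$

**Proposition 8.** *Under Assumption 1, let $\xi$ have covariance $\Sigma$. Consider an exact model with an independent prior such that $0<\operatorname{Var}z_i<\infty$ for $i\le m$.*

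*(a) We have $\mathbb E\|PE(x,t)-\xi(x)\|^2\ge\tau(\Sigma)$. If $\xi$ is a nondegenerate Gaussian, $\tau(\Sigma)$ is the infimum over such models that are flows with $k=M+1$. If $\Sigma$ has nonnegative entries, then $\tau(\Sigma)=\sum_{i\ne j}\Sigma_{ij}$.*

*(b) Suppose the model is lossless. Let $z\sim\nu$, and obtain $z^{(i)}$ by resampling its $i$-th coordinate. For $i,j\le m$,*
$$\mathbb E\big[\xi_j(G(z))-\xi_j(G(z^{(i)}))\big]^2\ \ge\ \frac{2\Sigma_{ij}^2}{\operatorname{Var}z_i},$$
*with equality when $\xi\circ G$ is affine.*

Part (b) is a form of the impossibility claim that holds in every latent dimension. If a cause and its effect are correlated, traversing the latent coordinate of the effect must sometimes move the cause.

## 5. Examples

For Gaussian data, exact flows can be written down directly. In this section $x=\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, so $M=m$.

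### 5.1 Affine flows

Let $m=2$, with unit variances and correlation $r\in(0,1)$. Then
$$z=\big(x_1+\sqrt r\,t,\ \ x_2-\sqrt r\,t,\ \ \sqrt r\,(x_1-x_2)-(1-r)t\big)$$
has independent nondegenerate coordinates and defines an exact flow. With more factors, affine maps can need many spare dimensions.

**Proposition 9.** *In the setting of this section, an exact affine flow with an independent prior always exists. If all entries of $\Sigma$ are positive, the least latent dimension of an exact lossless model with an affine encoder and an independent prior is $2m-1$.*

The rank argument behind this, like the program defining $\tau$, is familiar from factor analysis (see Shapiro, 1982).

### 5.2 A flow driven by one rotation path

For $m\ge3$ and large $\sigma$, take
$$E(x,t)=\big(\sigma\,O(t)\,\Sigma^{-1/2}x,\ t\big),$$
where $O:\mathbb R\to SO(m)$ is smooth and $\mathbb E\,O(t)=\Sigma^{1/2}/\sigma$. Given $t$, the first block has law $\mathcal N(0,\sigma^2I_m)$. Given $x$, its mean is $x$. This is an exact flow with an independent prior and $k=m+1$.

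The path comes from a standard device of convex integration (Gromov, 1986). For $m\ge3$, the group $SO(m)$ spans all matrices and has Haar mean zero, so $0$ is interior to its convex hull. For large $\sigma$, choose a smooth path whose convex hull contains $\Sigma^{1/2}/\sigma$ in its interior. An exponential tilt of the law of $t$ by a linear function of $O(t)$ gives this mean, and a smooth reparametrization restores the Gaussian law of $t$.

## 6. Conclusion

Under Assumption 1, an independent prior costs a continuous lossless model exactly one latent dimension if its encoder mean is to equal dependent factors. Once that dimension is available, the minimum of the DEAR objective does not depend on the graph in the prior. Supervising the sampled code instead of its mean removes the ambiguity, since zero loss then forces $Pz=\xi$.

Our results concern global minimizers at the population level. Theorem 5 gives no bound on the derivatives of the flow, and we make no claim about which minimizer a training algorithm finds. The construction also shares noise among latent coordinates. If the coordinates are conditionally independent given $x$, correlated means produce correlated codes, and the original obstruction remains.

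## Appendix A. Proofs

### A.1 Preliminaries

We use three classical facts.

- **Strassen (1965).** If $U\le_{\rm cx}V$, there is a coupling with $\mathbb E[V\mid U]=U$.
- **Greene and Shiohama (1979), finite-volume case.** Any two probability laws with smooth positive densities on $\mathbb R^k$ are images of each other under a smooth diffeomorphism.
- **Isomorphism theorem.** Two atomless standard Borel measure spaces of equal finite mass are related by a measure-preserving bijection, up to null sets.

Measurable bijections below are understood up to null sets. The next lemma is also known (Anosov and Katok, 1970; Brenier and Gangbo, 2003). We include a proof of the form we need.

**Lemma 10.** *Let $k\ge2$, let $\rho$ be a probability law with a smooth positive density on $\mathbb R^k$, and let $T$ be a $\rho$-preserving bijection of a connected open set $U$. There are $\rho$-preserving diffeomorphisms $S_j$, each equal to the identity outside a compact subset of $U$, such that $f\circ S_j^{\pm1}\to f\circ T^{\pm1}$ in $L^1(\rho|_U)$ for every integrable $f$.*

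**Proof.** By Greene and Shiohama, we may replace $(\mathbb R^k,\rho)$ by the open unit cube with Lebesgue measure. Composition with a measure-preserving bijection is an isometry of $L^1$, and simple functions are dense. So it suffices, given a finite Borel partition $(B_i)$ of $U$, to make $\sum_i\rho(SB_i\,\triangle\,TB_i)$ arbitrarily small.

Take a compact connected subset of $U$ of nearly full measure, and the closed dyadic cubes of a fine generation that meet it. These cubes lie in $U$ and are connected through common faces. Approximate the $B_i$ by disjoint unions of them, and likewise the $TB_i$, using equally many cubes for $B_i$ and $TB_i$. Some permutation of the cubes carries the first unions to the second, and it is a product of transpositions of adjacent cubes. It remains to exchange two adjacent cubes up to a set of arbitrarily small measure.

The interior of their union is a box. Coordinatewise Gaussian quantile maps send its normalized volume to the standard Gaussian law, and send the two cubes to the half-spaces $\pm y_1>0$, say. Rotate $(y_1,y_2)$ by a smooth angle $\theta(\|y\|)$ that equals $\pi$ on a large ball and $0$ outside a larger one. This compactly supported diffeomorphism acts by a rotation on each sphere about the origin, so it preserves the Gaussian law. It exchanges the half-spaces inside the large ball. ∎

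### A.2 Proof of Theorem 4

(a) For each $t$, the map $E(\cdot,t)$ is a continuous injection of $\mathbb R^M$ into $\mathbb R^k$. By invariance of domain, $k=M$ and its image is open. Fix $x$. For $t'$ near $t$ we have $E(x,t')=E(x',t)$ for some $x'$, and applying $G$ gives $x'=x$. Hence $E(x,\cdot)$ is locally constant, and so constant.

A disentangled encoder therefore has $z_i=g_i(\xi_i)$ almost surely. If $L_{\rm gen}=0$, these variables are independent. Borel injections have Borel inverses, so the $\xi_i$ are independent, a contradiction.

(b) Let $q$ be the density of $E(x)$ and $p=\prod_ip_i$ that of the prior. Both are smooth and positive. By data processing, $L_{\rm gen}(E,G)\ge D_{\rm KL}(q\|p)$, with equality for $G=E^{-1}$.

Put $u=\xi\circ E^{-1}$, so that $u_i(z)=g_i^{-1}(z_i)$ almost everywhere. Let $V$ be a compactly supported smooth vector field with $V_i=0$ for $i>m$. For small $s$, the map $E_s=(\mathrm{id}+sV)\circ E$ defines a flow. Its loss minus that of the original flow is
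$$\int q\,\Big[\log\frac{p(z)}{p(z+sV)}-\log\det(I+s\nabla V)+\lambda\|Pz+sPV-u\|^2-\lambda\|Pz-u\|^2\Big]dz .$$
After integration by parts, the derivative at $s=0$ is
$$\sum_{i\le m}\int q\,V_i\,\big[\partial_i\log q-(\log p_i)'(z_i)+2\lambda(z_i-u_i)\big]dz .$$

Suppose this vanishes for all $V$. Then for each $i\le m$, the continuous function $\partial_i\log q$ depends only on $z_i$. Thus $z_1,\dots,z_m$ are independent under $q$, and so are the $\xi_i$, a contradiction. Hence some $V\ne0$ and $s\neq0$ strictly decrease the loss.

If $E_s$ were disentangled, each $V_i$ would be a function of $z_i$ alone. Since $V$ has compact support and $M\ge m\ge2$, this would force $V=0$. So $E_s$ is entangled. ∎

### A.3 Proof of Theorem 5

The converse is the conditional Jensen inequality.

For existence, we may assume $k=M+1\ge2$, by appending any further noise coordinates to $x$. After a translation, $\mathbb E\xi=\int Pz\,d\nu=0$. Write $\Omega=\mathbb R^M\times\mathbb R$, with points $w=(x,t)$ and measure $\rho=\mu\otimes\gamma$. We use the following terms.

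- A *transport* is a smooth diffeomorphism $\Phi:\Omega\to\mathbb R^k$ with $\Phi_\#\rho=\nu$.
- A *coupling* is a law $\Pi$ on $\Omega\times\mathbb R^k$ with marginals $\rho$ and $\nu$. Its barycenter function is defined by
$$\int_B\operatorname{bar}(\Pi)\,d\mu=\int\mathbf 1_B(x)\,Pz\,d\Pi\qquad\text{for all Borel }B.$$
The same formula defines $\operatorname{bar}$, linearly, for the other measures below. A coupling is *exact* if $\operatorname{bar}(\Pi)=\xi$.
- A coupling *follows* a map $\Phi$ on $K$ if $\Pi\ge(\mathrm{id},\Phi)_\#(\rho|_K)$. If $\Phi$ is a measure-preserving bijection, this implies $\Pi(K\times\Phi(K)^c)=\Pi(K^c\times\Phi(K))=0$.
- For compact $K_0\subset\Omega$ and $Q_0\subset\mathbb R^k$, a coupling is *regular outside $(K_0,Q_0)$ with constant $c>0$* if on $\Omega\times Q_0^c$ it has a density $\pi$ with respect to $\rho\otimes\nu$ such that $\pi\ge c$ on $K_0^c\times Q_0^c$, and $\pi$ is bounded on $F\times Q_0^c$ for every compact $F\subset\Omega$.

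Regularity persists when $K_0$ and $Q_0$ are enlarged. A coupling is *regular* if it is regular outside some pair.

**Lemma 11 (Correction).** *Let $\Pi_j$ be couplings that are regular outside the same pair $(K_0,Q_0)$ with the same constant $c$. Suppose that the errors $\xi-\operatorname{bar}(\Pi_j)$ are uniformly bounded and tend to zero in $L^1(\mu)$. For large $j$, there is an exact coupling that is regular outside $(K_0,Q_0)$ and differs from $\Pi_j$ only on $K_0^c\times Q_0^c$.*

**Proof.** Write $e=\xi-\operatorname{bar}(\Pi_j)$, so that $\int e\,d\mu=0$. Let $B$ bound $\sum_i|e_i|$ for all $j$. Choose an open interval $J$ such that $\mathbb R^M\times J$ misses $K_0$, and put $\omega=\gamma(\cdot\mid J)$. Let $\beta$ be the uniform law on a closed ball disjoint from $Q_0$. For $i\le m$, let $\beta_i^\pm$ be its translates by $\pm R$ along the $i$-th axis. Fix $R$, independently of $j$, so large that these translates avoid $Q_0$ and
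$$\frac BR\,\mu\otimes\omega\otimes\beta\le\frac c4\,\rho\otimes\nu .$$

With $e_i^\pm$ the positive and negative parts of $e_i$, define
$$\Delta_x=\frac1R\sum_{i\le m}\big[e_i^+(x)(\beta_i^+-\beta)+e_i^-(x)(\beta_i^--\beta)\big],\qquad\bar\Delta=\int\Delta_x\,d\mu(x).$$
Both signed measures have total mass zero. Moreover,
$$\int Pz\,d\Delta_x=e(x),\qquad\int Pz\,d\bar\Delta=0,\qquad|\bar\Delta|\le C_R\|e\|_{L^1}\,\nu,$$
where $C_R$ does not depend on $j$.

Add $\mu(dx)\,\omega(dt)\,(\Delta_x-\bar\Delta)(dz)$ to $\Pi_j$. The added measure has both marginals zero, has barycenter function $e$, and is carried by $K_0^c\times Q_0^c$. Its density with respect to $\rho\otimes\nu$ is bounded, and is at least $-c/4-C_R\|e\|_{L^1}/\gamma(J)$. For large $j$ this is at least $-c/2$. The sum is then an exact coupling, regular with constant $c/2$. ∎

A *state* is a triple $(\Pi,\Phi,K)$ in which $\Pi$ is an exact regular coupling, $\Phi$ is a transport, $K\subset\Omega$ is compact with connected complement, and $\Pi$ follows $\Phi$ on $K$.

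**Lemma 12 (Initialization).** *There is a state with $K=\emptyset$.*

**Proof.** Greene and Shiohama provide a transport. By strict domination and Strassen's theorem, there is a kernel $\kappa_x$ with
$$\int\kappa_x\,d\mu(x)=\nu,\qquad(1-\delta)\int Pz\,d\kappa_x=\xi(x).$$
To obtain it, draw $Pz$ from the martingale kernel at $\xi(x)/(1-\delta)$, and draw the other coordinates from their conditional law under $\nu$.

Since $\xi$ is locally bounded, $\mathbb R^M$ has a locally finite Borel partition on whose cells $\xi$ oscillates by at most $1/j$. Discard null cells, and let $\bar\kappa_x$ be the $\mu$-average of $\kappa$ over the cell of $x$. Then $\bar\kappa_x\le\nu/\mu(\text{cell})$. The coupling
$$\Pi_j=\rho(dw)\,\big[(1-\delta)\bar\kappa_x+\delta\nu\big](dz)$$
is regular outside $(\emptyset,\emptyset)$ with constant $\delta$, and its error is at most $1/j$. Apply Lemma 11. ∎

**Lemma 13 (Extension).** *Let $(\Pi,\Phi,K)$ be a state and $r>0$. For each of the following requirements, there is a state $(\Pi',\Phi',K')$ that meets it and has $K'\supset K$ and $\Phi'=\Phi$ on $K$:*

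*(i) $K'\supset\{\|w\|\le r\}$;*

*(ii) $\Phi'(K')\supset\{\|z\|\le r\}$.*

**Proof.** Put $Q=\Phi(K)$. Choose closed balls $K_1\supset K$ and $Q_1\supset Q$, centered at the origin and of radius at least $r$, such that $\Pi$ is regular outside $(K_1,Q_1)$ with some constant $c$.

**Step I: we couple $K_1$ and $Q_1$ only to bounded sets.** Let $\alpha$ and $\beta$ be uniform laws on closed balls disjoint from $K_1$ and $Q_1$ respectively. For large $R$, put
$$N_R=\big(K_1\times\{\|z\|>R\}\big)\cup\big(\{\|w\|>R\}\times Q_1\big).$$
Let $\Theta_R=\Pi|_{N_R}$. It has marginals $\theta_R^1\le\rho$ and $\theta_R^2\le\nu$, and mass $s_R\to0$. Define
$$\Pi_R=\Pi-\Theta_R+\theta_R^1\otimes\beta+\alpha\otimes\theta_R^2-s_R\,\alpha\otimes\beta .$$
The marginals are unchanged, and the three product terms are at most $C\rho\otimes\nu$ uniformly in $R$. For large $R$ we have $s_R\,\alpha\otimes\beta\le(c/2)\rho\otimes\nu$. Then $\Pi_R$ is a coupling, regular outside $(K_1,Q_1)$ with constant $c/2$. For large $R$ it also follows $\Phi$ on $K$ and gives no mass to $N_R$.

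The barycenter functions of the product terms are bounded by $C\int\|Pz\|\,d\nu$. By regularity, a bound of the same form holds for the part of $\Theta_R$ on $K_1\times\{\|z\|>R\}$. The barycenter function of its other part is bounded by $\max_{Q_1}\|Pz\|$. Each of these functions has $L^1$ norm at most $\int\|Pz\|\,d\theta_R^2+Cs_R$, which tends to zero because $\theta_R^2\le\nu$ has vanishing mass.

Lemma 11 therefore applies. It changes neither $N_R$ nor $K_1\times Q_1$. Rename the result $\Pi$, its density $\pi$ and its constant $c$. Choose a large open ball $W$ about the origin, with $K_1\subset W$ and $Q_1\subset W':=\Phi(W)$, such that
$$\Pi(K_1\times W'^c)=\Pi(W^c\times Q_1)=0. \tag{3}$$

**Step II: we make the coupling deterministic on $K_1$ and $Q_1$.** Fix $\eta>0$. Partition $W'\setminus Q$ into Borel cells $C_1,\dots,C_n$ of diameter at most $\eta$, each contained in $Q_1$ or disjoint from it. Put $C_0=W'^c$. For $Y\subset\Omega$, write $Y_x=\{t:(x,t)\in Y\}$.

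There is a Borel partition $U_0,\dots,U_n$ of $W\setminus K$, with $U_0\cap K_1=\emptyset$, such that $\rho|_{U_l}$ and $\Pi|_{(W\setminus K)\times C_l}$ have the same $x$-marginal for each $l$. To construct it, treat $Y=K_1\setminus K$ and $Y=W\setminus K_1$ separately. Cut each fiber $Y_x$, in increasing order of $t$, into pieces of $\gamma$-mass $\Pi(Y\times C_l\mid x)$. These masses sum to $\gamma(Y_x)$ because $\Pi(K^c\times Q)=0$. The pieces are Borel because $(x,t)\mapsto\gamma(Y_x\cap(-\infty,t])$ is. By (3), no piece with $l=0$ is needed in $K_1$.

For $l\ge1$, split $C_l$ into $V_l$ and $V_l'$ with
$$\nu(V_l)=\rho(U_l),\qquad\nu(V_l')=\Pi(W^c\times C_l).$$
By (3), $V_l'$ is null when $C_l\subset Q_1$. Since $\rho(W\setminus K)=\nu(W'\setminus Q)$, we have $\rho(U_0)=\sum_l\nu(V_l')$. The isomorphism theorem gives a measure-preserving bijection $T:\Omega\to\mathbb R^k$ with
$$T=\Phi\ \text{ on }K\cup W^c,\qquad T(U_l)=V_l\ \ (l\ge1),\qquad T(U_0)=\textstyle\bigcup_lV_l' .$$

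Let $\tilde\Pi$ be the sum of the following measures:

1. the graph measure $(\mathrm{id},T)_\#(\rho|_{W\setminus U_0})$;
2. the measure on $U_0\times C_0$ that has the same $(x,z)$-marginal as $\Pi|_{W\times C_0}$, and under which $t$ has conditional law $\gamma(\cdot\mid(U_0)_x)$;
3. for each $l\ge1$ with $\nu(V_l')>0$, the product of the first marginal of $\Pi|_{W^c\times C_l}$ and $\nu(\cdot\mid V_l')$;
4. the restriction $\Pi|_{W^c\times C_0}$.

In the source, item 1 fills $W\setminus U_0$, item 2 fills $U_0$, and items 3 and 4 fill $W^c$. In the target, item 1 fills $Q$ and the $V_l$, item 3 fills the $V_l'$, and items 2 and 4 fill $C_0$. So $\tilde\Pi$ is a coupling. It follows $T$ on both $K_1$ and $T^{-1}(Q_1)$.

The $(x,z)$-marginal is unchanged for $z\in Q\cup C_0$. The $x$-marginal of the mass sent to each other cell is also unchanged. Hence
$$\|\operatorname{bar}(\tilde\Pi)-\xi\|_{L^\infty}\le\eta. \tag{4}$$
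With $Y=W\setminus K_1$, the density of item 2 with respect to $\rho\otimes\nu$ is
$$\frac{\int_{Y_x}\pi(x,s,z)\,\gamma(ds)}{\int_{C_0}\int_{Y_x}\pi(x,s,z')\,\gamma(ds)\,\nu(dz')}\ \le\ \frac{\sup_{W\times C_0}\pi}{c\,\nu(C_0)} . \tag{5}$$
This bound does not depend on $\eta$. Let $H(w)$ be the conditional mean of $Pz$ given $w$ under $\tilde\Pi$. By (5) and the boundedness of $W'$, the function $H$ is bounded on $W$ uniformly in $\eta$.

**Step III: we replace $T$ by a transport.** The open set $W\setminus K$ is connected. Indeed, the shell $W\setminus K_1$ is connected because $k\ge2$, and each point of $K_1\setminus K$ can be joined to the shell by the initial part of a path in $K^c$.

Apply Lemma 10 to $\Phi^{-1}\circ T$ on $W\setminus K$, and compose with $\Phi$. We obtain transports $S_j$ that equal $\Phi$ on $K\cup W^c$. The measure-preserving bijections
$$\Gamma_j=S_j\circ T^{-1},\qquad\Gamma_j'=S_j^{-1}\circ T$$
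are the identity outside $W'$ and $W$ respectively. Composition with either of them, or with its inverse, converges strongly to the identity on $L^1$.

For (i), push $\tilde\Pi$ forward by $(w,z)\mapsto(w,\Gamma_jz)$. The new coupling follows $S_j$ on $K'=K_1$. Its barycenter function differs from that of $\tilde\Pi$ by at most $\operatorname{diam}W'$ in $L^\infty$, and by at most $\int\|P\Gamma_jz-Pz\|\,d\nu\to0$ in $L^1$.

For (ii), push $\tilde\Pi$ forward by $(w,z)\mapsto(\Gamma_j'w,z)$. The new coupling follows $S_j$ on $K'=S_j^{-1}(Q_1)$. Its barycenter function changes by
$$\int\big(H\circ(\Gamma_j')^{-1}-H\big)(x,t)\,\gamma(dt).$$
This is bounded by $2\sup_W\|H\|$ and tends to zero in $L^1$.

In both cases the new coupling equals $\Pi$ on $W^c\times C_0$, and by (5) it has a bounded density on $W\times C_0$. So it is regular outside $(\overline W,\overline{W'})$ with constant $c$.

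Let $\eta\to0$, choosing $j=j(\eta)$ so that the $L^1$ change in this step is at most $\eta$. By (4), the errors are uniformly bounded and tend to zero in $L^1$. Lemma 11 gives an exact regular coupling $\Pi'$ without changing $W\times W'$, so $\Pi'$ still follows $\Phi'=S_j$ on $K'$. Finally, $K'$ contains $K$ and is the image of a closed ball under a diffeomorphism of $\mathbb R^k$, so its complement is connected. ∎

**Completion of the proof.** Start from Lemma 12 and apply (i) and (ii) alternately, with $r\to\infty$. This gives states $(\Pi_n,\Phi_n,K_n)$ such that the $K_n$ increase, $\Phi_{n+1}=\Phi_n$ on $K_n$, and both $K_n$ and $\Phi_n(K_n)$ eventually contain any given ball.

On each ball, the sequence $\Phi_n$ is eventually constant. Its limit $E$ is therefore an injective local diffeomorphism, and it is onto by (ii). It satisfies the same Jacobian equation as the $\Phi_n$, so it is a transport.

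The couplings $\Pi_n$ and $(\mathrm{id},E)_\#\rho$ both follow $E$ on $K_n$. The remainder of each has second marginal $\nu|_{E(K_n)^c}$. Since $\Pi_n$ is exact,
$$\int\|\bar E-\xi\|\,d\mu\le2\int_{E(K_n)^c}\|Pz\|\,d\nu\longrightarrow0 .$$
Thus $\bar E=\xi$ almost surely. Since $z=E(x,t)$ has law $\nu$ and $x=G(z)$, we also have $L_{\rm gen}=0$. ∎

### A.4 Proof of Corollaries 6 and 7

Let $v=(I-A^\top)(\xi-b)$, and let $\tilde v$ have independent coordinates with the same marginals as $v$. Denote the standard basis vectors by $\mathbf e_i$. For convex $\varphi$,
$$\mathbb E\varphi(v)\le\frac1m\sum_i\mathbb E\varphi(m\tilde v_i\mathbf e_i)\le\mathbb E\varphi(m\tilde v).$$
The first inequality is convexity. The second is Jensen's inequality, since $\mathbb E[\tilde v\mid\tilde v_i]=\tilde v_i\mathbf e_i$.

Put $u=2m\tilde v+\zeta$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of $\tilde v$. Then $v\le_{\rm cx}u/2$. The coordinates of $u$ are independent, centered and have smooth positive densities. So $u$ has the law of $h(\epsilon)$ for a coordinatewise increasing diffeomorphism $h$. Affine maps preserve convex order, and hence $b+(I-A^\top)^{-1}u$ strictly dominates $\xi$. Theorem 5 gives the first claim of Corollary 7, with $f(y)=y+b$.

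If $\sigma_c<\infty$, take $h=\mathrm{id}$ and $f(y)=\sigma y+b$. Then $Pz\sim\mathcal N(b,\sigma^2C)$ for a fixed positive definite $C$. When $\sigma^2\lambda_{\min}(C)>4\sigma_c^2$, this law strictly dominates $\xi$ with $\delta=1/2$. This proves the second claim.

Corollary 6(a) follows from the case $A=0$ and Theorem 4(a). For Corollary 6(b), the law $\mathcal N(b,\sigma^2I_m)$ strictly dominates $\xi$ when $\sigma>\sigma_c$ and does not dominate it when $\sigma<\sigma_c$. Apply the two directions of Theorem 5. ∎

### A.5 Proof of Proposition 8

(a) Let $z=E(x,t)$. The matrix $D=\operatorname{Cov}(Pz)$ is diagonal. Since $\mathbb E[Pz\mid x]=\xi$, we have $D-\Sigma=\operatorname{Cov}(Pz-\xi)\succeq0$, and taking traces gives the bound.

For Gaussian $\xi$, let $D_*$ attain $\tau(\Sigma)$. For every $\eta>0$, the law $\mathcal N(b,(1+\eta)^2D_*)$ strictly dominates $\xi$. Theorem 5 gives an exact flow with $k=M+1$ and noise $\operatorname{tr}((1+\eta)^2D_*-\Sigma)$, which tends to $\tau(\Sigma)$.

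Testing $D-\Sigma\succeq0$ on the all-ones vector gives $\tau(\Sigma)\ge\sum_{i\ne j}\Sigma_{ij}$. If the entries of $\Sigma$ are nonnegative, the choice $D_{ii}=\sum_j\Sigma_{ij}$ makes $D-\Sigma$ a graph Laplacian and attains this value.

(b) Put $F=\xi_j\circ G$. Exactness and losslessness give $\operatorname{Cov}(z_i,F(z))=\Sigma_{ij}$. Let $z_i'$ be the resampled coordinate. Since the prior is independent,
$$\mathbb E\big[(z_i-z_i')\big(F(z)-F(z^{(i)})\big)\big]=2\Sigma_{ij},\qquad\mathbb E(z_i-z_i')^2=2\operatorname{Var}z_i .$$
The Cauchy–Schwarz inequality gives the claim. If $F$ is affine, the two differences are proportional and equality holds. ∎

### A.6 Proof of Proposition 9

Take a diagonal $D\succeq\Sigma$ and write $D-\Sigma=BB^\top$, where $B$ has $\operatorname{rank}(D-\Sigma)$ columns. The coordinates of $x+Bt$ are independent and nondegenerate. Complete them by Gram–Schmidt to a basis of uncorrelated linear functions of $(x,t)$. This is an exact affine flow with $k=m+\operatorname{rank}(D-\Sigma)$. If $\Sigma$ has positive entries, the Laplacian choice of $D$ in A.5 gives $k=2m-1$.

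Conversely, let $E(x,t)=Cx+Bt+a$ be exact and lossless with an independent prior. Then $(PB)(PB)^\top=D-\Sigma$ for a diagonal $D$. This matrix is positive semidefinite with negative off-diagonal entries. By the Perron–Frobenius theorem its least eigenvalue is simple, so $\operatorname{rank}B\ge m-1$.

If $Cx=Bt$, then $E(x,0)=E(0,t)$, and losslessness gives $x=0$. So $C$ is injective and its range meets that of $B$ only at zero. Hence $k\ge m+\operatorname{rank}B\ge2m-1$. ∎
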